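# BOUNDING MIXED-INTEGER SEMIDEFINITE PROGRAMS UP TO A FEASIBILITY TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed-integer linear program can be made bounded by adding bounds of polynomial encoding length. For mixed-integer semidefinite programs this is false. We show that a reformulation achieves the same effect, provided that the smallest eigenvalue is only controlled up to a tolerance $\varepsilon>0$. Unless the constraints are trivially feasible, they can be replaced by constraints whose data and variable bounds have encoding length polynomial in that of the input and $\varepsilon$. The matrix order and the numbers of variables and of integer variables do not grow. Integrality stays exact, and neither boundedness nor a Slater condition is assumed. The reformulation can be computed in polynomial time with an oracle for continuous semidefinite feasibility, after which no branch-and-bound node needs this oracle. Hence feasibility up to a tolerance reduces to polynomially many continuous semidefinite programs followed by one integer linear program. For a fixed number of integer variables, it is polynomial-time equivalent to continuous semidefinite feasibility. Without any tolerance, we prove that an attained optimum is attained at a point of singly exponential encoding length, which answers a question of Gally, Pfetsch, and Ulbrich.

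## 1. Introduction

Mixed-integer semidefinite programs (MISDPs) model problems in structural design, statistics, and combinatorial optimization; see Dür and Sotirov [8] for a recent survey. Gally, Pfetsch, and Ulbrich [10] developed a general branch-and-bound solver for them, aiming at software that can be used as freely as a mixed-integer linear solver.

Two obstacles to this aim appear in [10]. First, branch-and-bound need not terminate if the integer variables are unbounded. In the linear case one adds bounds of polynomial encoding length, see Schrijver [22]. For MISDPs, termination is assumed in [10], and even an exponential bound on optimal solutions is left open there (Remark 1). Second, the semidefinite programs (SDPs) in the nodes can be ill-posed. Strong duality passes to feasible nodes under a compactness assumption, but the Slater condition may be lost. Moreover, the known polynomial-time guarantees for SDPs require a bounding ball of polynomial encoding length.

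The goal of this article is to remove both obstacles under the acceptance criterion of the solver in [10]: a mixed-integer point counts as feasible if the smallest eigenvalue of its slack matrix is at least $-\varepsilon$. Even then, all accepted points can have exponentially many digits. We show that one can nevertheless pass to an equivalent problem in which every variable has short bounds.

This result is stated in Section 3 and proved in three steps. In Section 4, we change the lattice basis so that each integer variable either has short bounds or can be rounded at almost no cost. In Section 5, we bound the continuous variables by one congruence transformation, which does not depend on the values of the integer variables. In Section 6, we compute a rational approximation of the result with an oracle for continuous semidefinite feasibility. Section 7 contains the exponential bound for exact optimal solutions. Finally, Section 8 derives consequences for branch-and-bound, feasibility, and optimization, all up to the tolerance. They include a version of Lenstra's theorem [15] relative to the oracle, with arbitrarily many continuous variables. We also show that the oracle cannot be avoided unless semidefinite feasibility is itself solvable in polynomial time.

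The closest earlier result that we know is due to Khachiyan and Porkolab [13]. They bound integer points in convex semialgebraic sets, which covers the feasibility of MISDPs and objectives in the integer variables alone. Their bound and running time are exponential in the number of continuous variables. Oracle methods for mixed-integer convex problems, see Grötschel et al. [11] and Basu [1], need a bounding ball as input. For linear constraints, Del Pia [7] treats convex quadratic objectives without bounds, and Bromberger [6] separates bounded from unbounded lattice directions.

We also build on several known ideas. Simultaneous Diophantine approximation is used for preprocessing by Frank and Tardos [9]. Our congruence combines facial reduction, due to Borwein and Wolkowicz [4], with scaling at an analytic center, see Nesterov and Nemirovskii [17]. Rescaling a semidefinite formulation before rounding it appears in Briët et al. [5], and Tarasov and Vyalyi [23] simulate arithmetic circuits by SDPs.

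## 2. Notation

We write $[n]:=\{1,\dots,n\}$, and $y_{[k]}$ for the first $k$ entries of a vector $y$. The space $S_n$ of real symmetric $n\times n$ matrices carries the inner product $X\bullet Y=\mathrm{Tr}(XY)$ and the Frobenius norm $\|\cdot\|_F$. By $\|\cdot\|$ we mean the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_\infty$ is the largest absolute value of an entry. The smallest eigenvalue $\lambda_{\min}$ is concave and 1-Lipschitz with respect to $\|\cdot\|$. For matrices $A_1,\dots,A_m$, we put $A(y):=\sum_i y_iA_i$, where a vector with fewer than $m$ entries is padded with zeros.

An *SDP-oracle* decides exactly whether a linear matrix inequality with rational data has a real solution. The time for writing its queries is counted. A *circuit* is a list of operations $+,-,\times,\div$ applied to rational constants and earlier results, without division by zero. A rational number in binary is a special case.

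## 3. Mixed-Integer Semidefinite Programs with a Tolerance

We consider problems of the form

$$\text{(MISDP)}\qquad \sup\ b^\top y\quad\text{s.t.}\quad C-A(y)\succeq0,\quad y\in\mathcal Y:=\mathbb Z^k\times\mathbb R^{m-k},$$

with $C,A_1,\dots,A_m\in S_n$. Linear constraints and variable bounds, if present, are diagonal entries of the matrix inequality. A point $y\in\mathcal Y$ is *$\varepsilon$-feasible* if $\lambda_{\min}(C-A(y))\ge-\varepsilon$.

If the span of the $A_i$ contains a positive definite matrix, then $-A(y)\succ0$ for some $y\in\mathbb Z^m$. Large multiples of $y$ are then feasible, whatever $C$ is. We call such constraints *trivially feasible*.

The following variant of an example of Khachiyan, see Pataki and Touzov [18], shows that the tolerance does not lead to short solutions.

**Example 1.** Consider the feasible constraints $y_1\ge7$ and $\left(\begin{smallmatrix}1&y_i\\ y_i&y_{i+1}\end{smallmatrix}\right)\succeq0$ for $i\in[m-1]$. Every 1-feasible point satisfies $y_1\ge6$ and $2(y_{i+1}+1)\ge y_i^2$. By induction, $y_{i+1}\ge y_i^2/3$, and hence $y_m\ge3\cdot2^{2^{m-1}}$.

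The variables therefore have to be changed. This is our main result.

**Theorem 1.** *Let $A_1,\dots,A_m\in S_n$ be real matrices whose span contains no positive definite matrix. Let $\varepsilon\in(0,1)$ be rational, and let $\Delta$ be a positive integer with $\|A_i\|\le\Delta$ for $i\in[k]$. Then there exist*

- *integers $r\in[n]$, $k'\le k$, $m'$ with $k'\le m'\le m$, and $M\geq 1$,*
- *matrices $W\in\mathbb Z^{k'\times k}$, $T\in\mathbb Q^{n\times r}$, and rational $B_1,\dots,B_{m'}\in S_r$,*

*of total encoding length polynomial in $n$, $m$, and the encoding lengths of $\Delta$ and $\varepsilon$, with the following properties. Put*

$$\mathcal Z:=(\mathbb Z^{k'}\times\mathbb R^{m'-k'})\cap[-M,M]^{m'}.$$

*For every $C\in S_n$ with $\|C\|\le\Delta$:*

1. *For each $y\in\mathcal Y$ with $\lambda_{\min}(C-A(y))\ge-\Delta$, there is $z\in\mathcal Z$ with $z_{[k']}=Wy_{[k]}$ and*
$$\lambda_{\min}(T^\top CT-B(z))\ge\lambda_{\min}(C-A(y))-\varepsilon.$$
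2. *For each $z\in\mathcal Z$, there is $y\in\mathcal Y$ with $Wy_{[k]}=z_{[k']}$ and*
$$\lambda_{\min}(C-A(y))\ge\lambda_{\min}(T^\top CT-B(z))-\varepsilon.$$

*If the entries of the $A_i$ are given by circuits, then the assumption on the span can be checked, and these objects can be computed, in polynomial time with an SDP-oracle.*

**Remark 1.**

1. The reformulation does not depend on $C$. One bounded problem of polynomial size serves all right-hand sides of norm at most $\Delta$. Its existence does not involve the oracle.
2. Properties 1 and 2 cannot hold with $\varepsilon=0$. Since $\mathcal Z$ is compact, they would imply that the feasible right-hand sides of norm at most $\Delta$ form a closed set. But $\left(\begin{smallmatrix}y&1\\1&c\end{smallmatrix}\right)\succeq0$ is feasible exactly for $c>0$.
3. The objective is handled as an additional constraint in Section 8.3.

## 4. Bounding the Integer Variables

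If $A_i\preceq0$, then $y_i$ can be rounded up without loss of feasibility. This is the basis of the rounding heuristic in [10, Section 8.3]. We generalize it in three ways. We round along arbitrary integer directions, we accept a small loss in the eigenvalues, and we allow corrections by the continuous variables and by directions found earlier.

If $k=0$, this section is void: we take $k'=0$, $M_0=0$, and $\mathcal L=\mathrm{span}(A_1,\dots,A_m)$. So let $k\ge1$. For a subspace $V\subseteq\mathbb R^k$, define

$$\begin{aligned}\mathcal L(V)&:=\{A(x):x\in V\}+\mathrm{span}(A_{k+1},\dots,A_m),\\ K(V)&:=\{x\in\mathbb R^k: A(x)+Z\preceq I_n\text{ for some }Z\in\mathcal L(V)\}.\end{aligned}$$

The set $K(V)$ is convex, contains $0$, and is invariant under translations by $V$. We use the parameters

$$\eta:=\frac{\varepsilon}{4k},\qquad\delta:=\frac{\eta}{4k\Delta},\qquad Q:=\lceil2^{k^2}\delta^{-k}\rceil,\qquad R:=\lceil2Q/\eta\rceil,$$

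all of which have polynomial encoding length. By Lenstra, Lenstra, and Lovász [14, Proposition 1.39], for any $d\in\mathbb Q^k$ one can find $q\in[Q]$ and $p\in\mathbb Z^k$ with $\|qd-p\|_\infty\le\delta$ in polynomial time.

**Algorithm 1:** Extraction of rounding directions

```
1  set V := {0};
2  while K(V) ∩ V^⊥ contains a point x with ‖x‖_∞ = R do
3      find d ∈ Q^k with ‖d − x/R‖_∞ ≤ δ/Q for one such x;
4      find q ∈ [Q] and p ∈ Z^k with ‖qd − p‖_∞ ≤ δ;
5      set V := V + span(p);
6  set k' := k − dim(V);
7  find W ∈ Z^{k'×k} and U ∈ Z^{k×k'} with ker(W) = V and WU = I;
```

**Proposition 1.** *Algorithm 1 stops after at most $k$ iterations, and $W$ and $U$ can be chosen of polynomial encoding length. Let $\mathcal L:=\mathcal L(V)$ for the final $V$, and $M_0:=2\Delta Rk\|W\|_\infty$. Then the following holds:*

1. *If $y\in\mathcal Y$ and $\xi=Wy_{[k]}$, then $A(y)-A(U\xi)\in\mathcal L$. If, in addition, $A(y)\preceq2\Delta I_n$, then $\|\xi\|_\infty\le M_0$.*
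2. *For all $\xi\in\mathbb Z^{k'}$ and $Z\in\mathcal L$, there is $y\in\mathcal Y$ with $Wy_{[k]}=\xi$ and $A(y)\preceq A(U\xi)+Z+\frac\varepsilon4I_n$.*

*Proof.* Let $p_i$ be the vector found in iteration $i$, and $V_i:=\mathrm{span}(p_1,\dots,p_i)$. For the $x$ and $q$ of this iteration, we have $\|p_i-qx/R\|_\infty\le2\delta$. In particular, $\|p_i\|_\infty\le Q+1$. The vector $qx/R$ is orthogonal to $V_{i-1}$ and has norm at least 1. Since $2\delta\sqrt k<1$, it follows that $p_i\notin V_{i-1}$. Thus, there are at most $k$ iterations.

A Hermite normal form computation [22, Chapter 5] gives, in polynomial time, a unimodular matrix whose first $k'$ rows annihilate all $p_i$. Let $W$ consist of these rows, and $U$ of the first $k'$ columns of the inverse matrix.

For Part 1, note that $y_{[k]}-U\xi\in\ker(W)=V$, which gives the first claim. If $A(y)\preceq2\Delta I_n$, then $y_{[k]}/(2\Delta)\in K(V)$. Its orthogonal projection $x$ onto $V^\perp$ lies in $K(V)\cap V^\perp$. This convex set contains $0$ and no point of maximum norm $R$. Hence $\|x\|_\infty<R$, and $\xi=2\Delta Wx$ satisfies the bound.

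For Part 2, consider iteration $i$ again. There is $Z'\in\mathcal L(V_{i-1})$ with $A(x)+Z'\preceq I_n$. With $Z_i:=(q/R)Z'$, we get

$$A(p_i)+Z_i=\tfrac qR\big(A(x)+Z'\big)+A\big(p_i-\tfrac qRx\big)\preceq\big(\tfrac QR+2\delta k\Delta\big)I_n\preceq\eta I_n.\tag{1}$$

We claim that for every $Z\in\mathcal L(V_i)$ there is $y\in\mathcal Y$ with $y_{[k]}\in V_i$ and $A(y)\preceq Z+i\eta I_n$. This is clear for $i=0$. For $i\geq1$, write $Z=\lambda A(p_i)+Z''$ with $Z''\in\mathcal L(V_{i-1})$, and let $\theta:=\lceil\lambda\rceil-\lambda\in[0,1)$. By (1),

$$A(\lceil\lambda\rceil p_i)+(Z''+\theta Z_i)=Z+\theta\big(A(p_i)+Z_i\big)\preceq Z+\eta I_n.$$

Apply the induction hypothesis to $Z''+\theta Z_i\in\mathcal L(V_{i-1})$, and add $\lceil\lambda\rceil p_i$ to the integer part of the resulting point. This proves the claim. Part 2 follows by adding $U\xi$ to the integer part, since $k\eta=\varepsilon/4$. □

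All vectors $p_i$ are found in the original lattice $\mathbb Z^k$, with the same bound $Q+1$. This is why the encoding lengths do not grow from one iteration to the next.

**Example 2.** The constraints $y_1+y_2=\frac12$, $y_1\ge0$, $y\in\mathbb Z^2$ are used in [10] to show that branch-and-bound may run forever. Here Algorithm 1 ends with $V=\mathrm{span}((1,-1)^\top)$. The remaining integer variable is $\xi=\pm(y_1+y_2)$, and one branching proves infeasibility.

## 5. Bounding the Continuous Variables

The continuous variables now range over a subspace $\mathcal L\subseteq S_n$. They may still have to be as large as in Example 1. For any subspace $\mathcal L$, define

$$\mathcal X(\mathcal L):=\{X\succeq0:\mathrm{Tr}(X)=1,\ X\in\mathcal L^\perp\}.$$

The minimax theorem with one compact factor [21, Corollary 37.3.2] yields

$$\sup_{Z\in\mathcal L}\lambda_{\min}(D-Z)=\min_{X\in\mathcal X(\mathcal L)}D\bullet X\qquad\text{for all }D\in S_n,\tag{2}$$

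where the minimum over the empty set is $+\infty$. In particular, $\mathcal X(\mathcal L)\ne\emptyset$ if and only if $\mathcal L$ contains no positive definite matrix. We assume this from now on.

The integer variables and $C$ enter (2) only through $D$. It therefore suffices to find one well-scaled description of $\mathcal X(\mathcal L)$.

Let $P$ be the orthogonal projector onto the sum of the ranges of all matrices in $\mathcal X(\mathcal L)$, and let $r$ be its rank. By averaging, some matrix in $\mathcal X(\mathcal L)$ has the same range as $P$. Thus, the problem

$$\text{(AC)}\qquad\max\{\det(X+I_n-P):X\in\mathcal X(\mathcal L)\}$$

has a positive value. Its solution $X_c$ is unique, since $\log\det$ is strictly concave, and $X_c$ has the same range as $P$.

**Proposition 2.** *Let $\hat T\in\mathbb R^{n\times r}$ satisfy $\hat T\hat T^\top=rX_c$, and let $E_1,\dots,E_s$ be an orthonormal basis of $\mathcal L':=\hat T^\top\mathcal L\hat T$. Then $\|\hat T\|^2\le r$, and for all $D\in S_n$,*

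$$\sup_{Z\in\mathcal L}\lambda_{\min}(D-Z)=\max_{\zeta\in\mathbb R^s}\lambda_{\min}\big(\hat T^\top D\hat T-E(\zeta)\big).$$

*The maximum is attained at a point with $\|\zeta\|\le2r^2\|D\|$.*

*Proof.* First, $\|\hat T\|^2\le\mathrm{Tr}(rX_c)=r$. The matrix $\hat T$ has full column rank and the same range as $P$. Hence $Y\mapsto\hat TY\hat T^\top$ maps

$$\mathcal X':=\{Y\succeq0:\ \hat T^\top\hat T\bullet Y=1,\ Y\in\mathcal L'^\perp\}$$

bijectively onto $\mathcal X(\mathcal L)$. Under this map, the objective of (AC) becomes $\det(\hat T^\top\hat T)\det(Y)$. So $Y_c=I_r/r$ maximizes $\log\det$ over $\mathcal X'$. Since $Y_c\succ0$, the optimality condition gives

$$I_r\in\kappa\,\hat T^\top\hat T+\mathcal L'\qquad\text{for some }\kappa\in\mathbb R.$$

Taking the inner product with $Y_c\in\mathcal X'$ shows $\kappa=1$. Therefore, $\mathrm{Tr}(Y)=\hat T^\top\hat T\bullet Y$ on $\mathcal L'^\perp$, that is, $\mathcal X'=\mathcal X(\mathcal L')$. Applying (2) to $\mathcal L$ and to $\mathcal L'$ shows that the two suprema agree.

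Let $D':=\hat T^\top D\hat T$ and $a:=2\|D'\|\le2r\|D\|$. We only need to consider those $\zeta$ that are at least as good as $\zeta=0$. They satisfy $D'-E(\zeta)\succeq-\|D'\|I_r$, and hence $aI_r-E(\zeta)\succeq0$. Since $Y_c\in\mathcal L'^\perp$, the matrix $E(\zeta)$ is orthogonal to $I_r$. Consequently,

$$\|\zeta\|=\|E(\zeta)\|_F\le\|aI_r-E(\zeta)\|_F\le\mathrm{Tr}\big(aI_r-E(\zeta)\big)=ra\le2r^2\|D\|.$$

Attainment follows by compactness. □

**Remark 2.** The smallest singular value of $\hat T$ is not controlled, so a small error in $\hat T$ can change the subspace $\mathcal L'$ completely. One has to form the basis $E_1,\dots,E_s$ exactly and round only afterwards. At that stage rounding is harmless, because $\zeta$ is bounded.

## 6. Computing the Reformulation

By Remark 2, we have to calculate exactly with $X_c$, although we have no polynomial bound on its encoding length. We keep its entries implicit, as variables of a semidefinite system. A *system* is a linear matrix inequality with rational data. We use the following consequence of Ramana's exact duality theory.

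**Proposition 3** (Ramana [20])**.** *Given a rational SDP with finite optimal value, one can construct in polynomial time a system whose projection onto the original variables is the set of optimal solutions.*

Indeed, the extended dual in [20] has polynomial size, has no duality gap, and attains its value, without any constraint qualification. One imposes both sets of constraints and equates the objectives.

A feasible system *fixes* a number $u$ if a designated variable equals $u$ in all its solutions. It *controls* $u$ if it fixes both $u$ and $u^2$. Rational constants are controlled by linear equations.

**Proposition 4.**

1. *If a system controls $u$, then the relation $w=ux$ between two arbitrary variables can be imposed by one $3\times3$ block with one new variable.*
2. *If a system controls $u$ and $v$, then a constant number of additional variables and blocks of order at most 3 make it control $u\pm v$, $uv$, and, for $u\ne0$, also $v/u$.*
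3. *A system fixing $u_1,\dots,u_p$ can be extended in polynomial time to one that controls these numbers.*

*Proof.* For Part 1, introduce a variable $t$ and require

$$\begin{pmatrix}1&u&x\\u&u^2&w\\x&w&t\end{pmatrix}\succeq0.$$

This constraint is linear, since $u$ and $u^2$ are the values of two variables. The quadratic form vanishes at $(u,-1,0)^\top$. So this vector lies in the kernel, which gives $w=ux$. Conversely, if $w=ux$, we can take $t=x^2$.

For Part 2, we use Part 1 to fix $uv$ and $(uv)^2=u(uv^2)$. Then $u\pm v$ and $(u\pm v)^2=u^2\pm2uv+v^2$ are fixed by linear equations. The relations $ux=v$ and $u(ux')=v^2$ fix $x=v/u$ and $x'=(v/u)^2$.

For Part 3, add constraints $t_i\ge u_i^2$ as $2\times2$ blocks, and apply Proposition 3 to the minimization of $\sum_it_i$. □

The sign of a fixed number $u$ is found by two oracle calls, adding $u\ge0$ and $u\le0$ in turn. Thus, polynomially many arithmetic operations and comparisons on controlled numbers can be simulated in polynomial time with an SDP-oracle.

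*Proof of Theorem 1.* Take $k'$, $W$, $U$, $\mathcal L$, and $M_0$ from Proposition 1. The space $\mathcal L$ lies in the span of the $A_i$, so Proposition 2 applies. Put $m':=k'+s$. Since $s\le\dim(\mathcal L)\le m-k'$, we have $m'\le m$. Define

$$N:=\Delta+k^2\Delta\|U\|_\infty M_0,\qquad M:=\max\{M_0,\,2n^2N\}.$$

Then $\|C-A(U\xi)\|\le N$ whenever $\|C\|\le\Delta$ and $\|\xi\|_\infty\le M_0$.

*The reformulation with real data.* Let $\hat B_i:=\hat T^\top A(Ue_i)\hat T$ for $i\in[k']$, where $e_i$ is the $i$-th unit vector, and let $\hat B_{k'+j}:=E_j$ for $j\in[s]$. For $z=(\xi,\zeta)$, we have

$$\hat T^\top C\hat T-\hat B(z)=\hat T^\top\big(C-A(U\xi)\big)\hat T-E(\zeta).\tag{3}$$

Let $y$ be as in Property 1 and $\xi:=Wy_{[k]}$. Then $A(y)\preceq2\Delta I_n$. By Proposition 1, $\|\xi\|_\infty\le M_0$ and $A(y)=A(U\xi)+Z$ for some $Z\in\mathcal L$. Proposition 2 with $D=C-A(U\xi)$ gives $\zeta$ with $\|\zeta\|\le M$ for which the smallest eigenvalue of (3) is at least $\lambda_{\min}(C-A(y))$. So Property 1 holds for the real data without loss.

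Conversely, let $z=(\xi,\zeta)\in\mathcal Z$, and let $\lambda$ be the smallest eigenvalue of (3). By Proposition 2, there is $Z\in\mathcal L$ with $\lambda_{\min}(C-A(U\xi)-Z)\ge\lambda-\varepsilon/4$. Proposition 1 gives $y\in\mathcal Y$ with $Wy_{[k]}=\xi$ and $\lambda_{\min}(C-A(y))\ge\lambda-\varepsilon/2$. So Property 2 holds for the real data with loss $\varepsilon/2$.

*Rounding.* Let $\sigma:=\varepsilon/(6n^2\Delta+2mnM)$. Choose a rational $T$ and rational symmetric $B_i$ that differ entrywise by at most $\sigma$ from $\hat T$ and $\hat B_i$. Then $\|T-\hat T\|\le n\sigma\le1$ and $\|\hat T\|\le\sqrt n$. For $\|C\|\le\Delta$ and $z\in\mathcal Z$, the matrix (3) therefore changes in norm by at most

$$\Delta\, n\sigma(2\sqrt n+1)+mM\,n\sigma\le\varepsilon/2.$$

This proves both properties. The entries of $\hat T$ and $\hat B_i$ are at most $n(1+k\Delta\|U\|_\infty)$ in absolute value. Hence $T$ and the $B_i$ can be chosen of polynomial encoding length.

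*Computing $W$ and $U$.* By Proposition 4, all entries of the $A_i$ can be controlled and multiplied with variables. We may thus use them as coefficients in our systems.

Step 2 of Algorithm 1 consists of $2k$ feasibility tests, one for each facet of the cube $[-R,R]^k$. For Step 3, start with a facet that meets $K(V)\cap V^\perp$ and bisect it coordinate by coordinate, always keeping a half that meets this set. After polynomially many oracle calls, all side lengths are at most $R\delta/Q$. We take the center divided by $R$ as $d$. The other steps take polynomial time.

*Controlling $X_c$.* For $\rho=0,\dots,n$, consider the system

$$0\preceq P'\preceq I_n,\qquad P'\preceq X',\qquad X'\in\mathcal L^\perp,\qquad\mathrm{Tr}(P')\ge\rho.\tag{4}$$

In any solution, the range of $P'$ is contained in that of $X'$, and hence in that of $P$. Thus, $P'\preceq P$. Moreover, $P'=P$ and a large multiple of $X_c$ solve (4) for $\rho=r$. So $r$ is the largest $\rho$ for which (4) is feasible, and for this value the system fixes the entries of $P$.

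The hypograph of $\det(\cdot)^{1/n}$ on the positive semidefinite cone has a rational semidefinite representation of polynomial size, see Ben-Tal and Nemirovski [3, Section 4.2]. Together with (4), this turns (AC) into a rational SDP. Proposition 3 gives a system fixing the entries of $X_c$, and Part 3 of Proposition 4 gives one controlling them. Proposition 3 has been used only twice, so the size remains polynomial.

*Computing $T$ and the $B_i$.* Symmetric Gaussian elimination gives $rX_c=L\,\mathrm{Diag}(d)L^\top$ with $L\in\mathbb R^{n\times r}$ and $d_1,\dots,d_r>0$. Choose $\hat T:=L\,\mathrm{Diag}(d)^{1/2}$. Let $Z$ run through the spanning set of $\mathcal L$ formed by the $A(p_i)$ and $A_{k+1},\dots,A_m$. Orthogonalize the matrices $L^\top ZL$ with respect to

$$\langle G,G'\rangle_d:=\sum_{a,b\in[r]}d_ad_bG_{ab}G'_{ab},$$

without normalizing, and discard zero matrices. If $G_1,\dots,G_s$ is the result, we can take

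$$(E_j)_{ab}=(G_j)_{ab}\sqrt{d_ad_b/\langle G_j,G_j\rangle_d}.$$

Every entry of $\hat T$ and of the $\hat B_i$ now has the form $u\sqrt v$, where $u$ and $v>0$ arise from controlled numbers by polynomially many arithmetic operations and comparisons. We can compare $u\sqrt v$ with any rational number, using the sign of $u$ and the number $u^2v$. Bisection therefore finds each entry up to an error of $\sigma$ in polynomial time.

Finally, the assumption of the theorem is checked by asking whether $\mathcal X(\mathrm{span}(A_1,\dots,A_m))$ is nonempty. □

## 7. The Size of Exact Optimal Solutions

We now drop the tolerance and turn to the question in [10, Remark 1]. The bound of [13] does not apply directly. The optimal set is described in terms of the mixed-integer optimal value, and this need not be an integer if the objective involves continuous variables.

Call a set *$h$-definable* if it is described by a prenex formula over the reals with at most two quantifier blocks and at most $2m+1$ variables in total, whose polynomials have degree at most $\max\{n,2\}$ and integer coefficients of at most $h$ bits. We need three known facts.

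**Proposition 5.** *There is $F=2^{\mathrm{poly}(n,m)}$ such that the following holds:*

1. (Khachiyan and Porkolab [13]) *If a convex $h$-definable set contains an integer point, then it contains one whose entries have at most $Fh$ bits.*
2. (Quantifier elimination, see Basu et al. [2]) *A finite supremum of an $h$-definable subset of $\mathbb R$ has absolute value at most $2^{Fh}$. It is a root of a nonzero integer polynomial of degree at most $F$ whose coefficients have at most $Fh$ bits.*
3. (Flatness theorem, see Kannan and Lovász [12]) *If a convex subset of $\mathbb R^p$ has nonempty interior and no integer point, then some nonzero integer linear form is bounded on it.*

Part 3 is usually stated for compact sets, with a bound on the width that depends only on $p$. For the general case, exhaust the interior by an increasing sequence of compact convex sets containing a fixed ball. Only finitely many integer forms satisfy the width bound on this ball, so one of them works for the whole sequence.

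**Theorem 2.** *Suppose that the data of (MISDP) are integers of at most $\tau$ bits and that the optimal value $v$ is finite. There is $G=2^{\mathrm{poly}(n,m)}$ such that the following holds:*

1. *The value $v$ satisfies $|v|\le2^{G\tau}$, and it is a root of a nonzero integer polynomial of degree at most $G$ whose coefficients have at most $G\tau$ bits.*
2. *If $v$ is attained, then there is an optimal solution all of whose entries satisfy the same bounds.*

*Proof.* Positive semidefiniteness is expressed by the signs of the coefficients of the characteristic polynomial. These have degree at most $n$ in $y$. We enlarge $F$ so that it absorbs the polynomial growth of encoding lengths caused by expanding determinants and by linear algebra.

Call a rational affine subspace $H\subseteq\mathbb R^k$ *good* if adding the constraint $y_{[k]}\in H$ to (MISDP) preserves the value $v$, and also preserves attainment in case $v$ is attained. The space $\mathbb R^k$ is good. For a good $H$, let

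$$S:=\{y\in\mathbb R^m:C-A(y)\succeq0,\ y_{[k]}\in H\},\qquad v_H:=\sup\{b^\top y:y\in S\}\ge v.$$

*Claim.* Let $H$ be good and given by integer equations of at most $h\ge\tau$ bits. If $v_H>v$, then $H$ has a good proper affine subspace given by integer equations of at most $F^{O(k)}h$ bits.

To prove the claim, call integers of $F^{O(k)}h$ bits *short*. Let $K$ be the projection of $S$ onto the first $k$ coordinates. We first find short points $x^0,\dots,x^j\in K\cap\mathbb Z^k$ that have the same affine hull as $K\cap\mathbb Z^k$. Part 1 of Proposition 5 yields $x^0$. As long as the points found so far do not suffice, one of the equations of their affine hull is violated by an integer point of $K$. We then apply Part 1 to the intersection of $K$ with the corresponding open halfspace. This happens at most $k$ times, and each time the number of bits grows by a factor $F^{O(1)}$.

If the affine hull of $x^0,\dots,x^j$ differs from $H$, then it is the required subspace. So assume that it equals $H$. Then $H$ has positive dimension, since otherwise $v_H=v$.

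The supremum of $b^\top y$ over the points of $S$ with $y_{[k]}=x^0$ is finite and at most $v$. By Part 2 of Proposition 5, there is thus a short integer $\gamma<v$. Let $K_\gamma$ be the projection of $\{y\in S:b^\top y\ge\gamma\}$, and choose $\bar y\in S$ with $b^\top\bar y>v$. Every segment from $\bar y$ to a point of $S$ begins with a piece on which the objective exceeds $\gamma$. Hence $K_\gamma$ has affine hull $H$.

Choose $\lambda\in(0,1)$ with $(1-\lambda)b^\top\bar y+\lambda\gamma>v$. Then the set

$$(1-\lambda)\bar y_{[k]}+\lambda K_\gamma$$

contains no integer point, because such a point would extend to a feasible solution of value larger than $v$. Apply Part 3 of Proposition 5 to the affine lattice $H\cap\mathbb Z^k$. It yields $w\in\mathbb Z^k$ such that $w^\top x$ is nonconstant on $H$ and bounded on $K_\gamma$.

Consequently, for some $i\in[j]$, the convex set

$$\{w\in\mathbb R^k:\ w^\top(x^i-x^0)\ge1,\ \ \exists\beta\ \forall y\in S:\ b^\top y\ge\gamma\Rightarrow|w^\top y_{[k]}|\le\beta\}$$

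contains an integer point. By Part 1, it contains a short one, again called $w$. By Part 2, $|w^\top x|$ is bounded on $K_\gamma$ by a short integer. The mixed-integer points of $S$ with value at least $\gamma$ therefore lie in finitely many hyperplanes $w^\top y_{[k]}=\beta$ with short integers $\beta$. On one of them the supremum is $v$, and if $v$ is attained, we choose one containing an optimal solution. Adding its equation to those of $H$ proves the claim.

After at most $k$ applications of the claim, we reach a good $H$ with $v_H=v$ whose equations have at most $F^{O(k^2)}\tau$ bits. Part 2 of Proposition 5, applied to $v_H$, gives the first statement.

If $v$ is attained, then the projection of $\{y\in S:\ b^\top y'\le b^\top y\ \ \forall y'\in S\}$ onto the first $k$ coordinates is convex and contains an integer point. By Part 1, it contains one, say $x^*$, with $2^{\mathrm{poly}(n,m)}\tau$ bits. The optimal solutions with $y_{[k]}=x^*$ form a nonempty closed convex set. Its point of least norm is the unique feasible $y$ with $y_{[k]}=x^*$ for which no other such point has a lexicographically larger pair $(b^\top y,-\|y\|^2)$. Each of its entries is thus definable with two quantifier blocks, and Part 2 completes the proof. □

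## 8. Solving the Reformulated Problem

We now derive the algorithmic consequences of Theorem 1. For bounded problems we rely on the following standard result.

**Proposition 6** (Grötschel et al. [11, Chapter 4 and Section 6.7])**.** *Let a compact convex set $\Omega\subset\mathbb R^p$ be given by a weak membership oracle, a ball contained in $\Omega$, and a ball containing $\Omega$. Let $\rho>0$ be rational.*

1. *A rational linear function can be maximized over $\Omega$ up to the error $\rho$ in oracle-polynomial time.*
2. *For fixed $p$, one can in oracle-polynomial time either find an integer point within distance $\rho$ of $\Omega$, or conclude that $\Omega$ contains no ball of radius $\rho$ with an integer center.*

### 8.1. Branch-and-Bound

A node of a branch-and-bound tree for the reformulation is a box $[\ell,u]\subseteq[-M,M]^{m'}$ with integer corners. The feasibility check of [10, Section 6.1] takes the form

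$$\text{(N)}\qquad\sup\ t\quad\text{s.t.}\quad T^\top CT-B(z)-tI_r\succeq0,\quad\ell\le z\le u,$$

where fixed variables are substituted.

**Corollary 1.** *In the setting of Theorem 1, let $C$ be rational with $\|C\|\le\Delta$.*

1. *In every node, (N) and its conic dual satisfy the Slater condition. The value of (N) can be approximated in time polynomial in the encoding length of the data and the error, without an SDP-oracle.*
2. *Bisecting the ranges of the integer variables until they are fixed gives a tree of depth at most $k\lceil\log_2(2M+1)\rceil$. The largest value of (N) in its leaves differs by at most $\varepsilon$ from $\sup_{y\in\mathcal Y}\lambda_{\min}(C-A(y))$.*

*Proof.* The center of the box and a sufficiently small $t$ are strictly feasible for (N). The conic dual has the constraints $\mathrm{Tr}(X)=1$ and $B_i\bullet X+\alpha_i-\beta_i=0$, with $X\succeq0$ and $\alpha,\beta\ge0$. They are satisfied by $X=I_r/r$ and suitable $\alpha,\beta\ge1$.

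After adding a sufficiently small lower bound on $t$, the feasible set of (N) has inner and outer balls of polynomial encoding length. Membership is decided by Gaussian elimination, so Proposition 6 applies. Part 2 follows from Theorem 1, because $y=0$ already satisfies $\lambda_{\min}(C-A(y))\ge-\Delta$. □

Any finite bounds would give the Slater conditions, as observed in [10]. Theorem 1 adds that bounds of polynomial encoding length lose at most $\varepsilon$.

### 8.2. Feasibility

The decision problem behind a solver with an eigenvalue tolerance is the following.

> (TOL) Given a rational (MISDP) and a rational $\varepsilon\in(0,1)$, assert correctly either that an $\varepsilon$-feasible point exists ("yes") or that no feasible point exists ("no").

If both assertions are true, either answer is allowed.

**Theorem 3.** *Problem (TOL) can be solved in polynomial time with calls to an SDP-oracle, followed by at most one feasibility test for an integer linear program. If $k$ is fixed, this last test is not needed. The same holds if the entries of $C$ and the $A_i$ are given by circuits, together with an integer bound on the norms of these matrices.*

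*Proof.* If the constraints are trivially feasible, answer "yes". Otherwise, let $\omega:=\varepsilon/8$. By bisection, compute a rational $\tilde C\in S_n$ with $\|C-\tilde C\|\le\omega$. Apply Theorem 1 with tolerance $\omega$ and a bound $\Delta$ on $\|\tilde C\|$ and the $\|A_i\|$. Put

$$f(z):=\lambda_{\min}(T^\top\tilde CT-B(z)).$$

This function is concave and has a known Lipschitz constant $\Lambda\geq1$ of polynomial encoding length. If (MISDP) is feasible, then $f(z)\ge-2\omega$ for some $z\in\mathcal Z$. If $f(z)\ge-6\omega$ for some $z\in\mathcal Z$, then (MISDP) has an $\varepsilon$-feasible point.

Restrict the continuous entries of $z$ to multiples of $1/\lceil m\Lambda/\omega\rceil$. This decreases the maximum of $f$ by at most $\omega$. It thus suffices to decide whether such a grid point in $\mathcal Z$ satisfies $f(z)\ge-4\omega$. The grid points have polynomial encoding length, so this question is in NP. It therefore reduces to one integer linear feasibility problem.

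Now let $k$ be fixed, and define $g(\xi):=\max\{f(\xi,\zeta):\|\zeta\|_\infty\le M\}$. This function is concave and $\Lambda$-Lipschitz. As in Corollary 1, it can be approximately evaluated, and approximately maximized over $[-M,M]^{k'}$, in polynomial time. Either the maximum is found to be below $-2\omega$ and we answer "no", or we find $\xi^0$ in this cube with $g(\xi^0)\ge-3\omega$. If $k'=0$, we then answer "yes". Otherwise, let

$$\Omega:=\{\xi\in\mathbb R^{k'}:\|\xi\|_\infty\le M+\tfrac12,\ g(\xi)\ge-4\omega\},\qquad\rho:=\min\{\tfrac14,\omega/\Lambda\}.$$

The set $\Omega$ contains the ball of radius $\rho$ around $\xi^0$. Approximate evaluation of $g$ gives a weak membership oracle. Indeed, if $\|\xi\|_\infty\le M+\frac12$ and $g(\xi)\ge-4\omega-\theta\omega$ with $\theta\in(0,1)$, then $(1-\theta)\xi+\theta\xi^0\in\Omega$.

Apply Part 2 of Proposition 6. An integer point within distance $\rho$ of $\Omega$ lies in $[-M,M]^{k'}$ and has $g\ge-5\omega$, so "yes" is correct. If (MISDP) is feasible, then $\Omega$ contains a ball of radius $\rho$ with an integer center. So "no" is correct in the other case. □

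### 8.3. Optimization

Let $v$ be the optimal value of (MISDP), and let $v_\varepsilon\ge v$ be the supremum of $b^\top y$ over the $\varepsilon$-feasible points. By Example 1, both can have exponentially many digits. We therefore represent values by the binary encoding of an index $j\in\mathbb Z$, standing for

$$\gamma_j:=\mathrm{sign}(j)\big((1+\varepsilon)^{|j|}-1\big).$$

**Theorem 4.** *Given a rational (MISDP) and a rational $\varepsilon\in(0,\frac12]$, one can reach one of the following conclusions in polynomial time, using an SDP-oracle and an oracle for integer linear feasibility:*

1. *The problem is infeasible.*
2. *$v_\varepsilon=+\infty$.*
3. *For a computed index $j$, we have $v\le\gamma_j+\varepsilon(1+|\gamma_j|)$ and $v_\varepsilon\ge\gamma_j-\varepsilon(1+|\gamma_j|)$.*

*If $k$ is fixed, the SDP-oracle suffices.*

*Proof.* To *test* an index $j$, append the diagonal entry $(b^\top y-\gamma_j)/(1+|\gamma_j|)$ to the matrix inequality and apply Theorem 3. By repeated squaring, the new coefficients have circuits with $O(\log(2+|j|))$ operations. Their absolute values are at most $\max\{1,\|b\|_\infty\}$, independently of $j$. The answer "no" implies $v\le\gamma_j$, and "yes" implies $v_\varepsilon\ge\gamma_j-\varepsilon(1+|\gamma_j|)$.

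Apply Theorem 2, after clearing denominators, to the right-hand sides $C$ and $C+\varepsilon I_n$. It gives an integer $h$ of polynomial encoding length such that each of $v$ and $v_\varepsilon$ is either infinite or at most $2^h$ in absolute value. For $J:=\lceil(h+3)/\varepsilon\rceil$, we have $\gamma_J\ge2^{h+3}-1$.

If the test of $-J$ gives "no", then $v<-2^h$, so the problem is infeasible. If the test of $J$ gives "yes", then $v_\varepsilon\ge(\gamma_J-1)/2>2^h$, so $v_\varepsilon=+\infty$. Otherwise, bisect while keeping "yes" at the lower index and "no" at the upper one. After $O(\log J)$ tests, the indices are $j$ and $j+1$. The third conclusion follows from $\gamma_{j+1}-\gamma_j\le\varepsilon(1+|\gamma_j|)$. □

### 8.4. Necessity of the Oracle

The following reduction is a variant of the equivalence between strict and non-strict semidefinite feasibility, see Meiburg [16, Section 5.1]. We include a proof for completeness.

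**Proposition 7.** *Continuous semidefinite infeasibility reduces in polynomial time to one instance of (TOL) with $k=0$ and $\varepsilon=\frac12$.*

*Proof.* Consider a rational system $D-\sum_iu_iD_i\succeq0$. By Porkolab and Khachiyan [19], one can compute a polynomially bounded $q\geq1$ such that the system, if feasible, has a solution with $\|u\|_\infty\le R_0:=2^{2^q}$. By the minimax theorem on this cube, it is infeasible if and only if

$$D\bullet X+R_0\sum_i|D_i\bullet X|<0$$

for some $X\succeq0$. By continuity, we may require $X\succ0$. This condition is equivalent to the solvability of the homogeneous strict system

$$X\succ0,\quad t_i>\pm D_i\bullet X,\quad t>\sum_it_i,\quad s_0>2t,\quad\begin{pmatrix}t&s_{j-1}\\s_{j-1}&s_j\end{pmatrix}\succ0\ \ (j\in[q]),\quad D\bullet X+s_q<0,$$

because for given $t>0$ the constraints on $s_0,\dots,s_q$ before the last one allow exactly the values $s_q>R_0t$.

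Write the strict system as $-A(y)\succ0$ and take $C:=-I$. If it is solvable, then $C-A(y)\succeq0$ is feasible by scaling. Otherwise, there is no $\frac12$-feasible point. □

**Corollary 2.**

1. *For each fixed $k$, (TOL) and continuous semidefinite feasibility are equivalent under polynomial-time Turing reductions.*
2. *For unrestricted $k$, (TOL) is equivalent in the same sense to the disjoint union of continuous semidefinite feasibility and integer linear feasibility.*
3. *Some language in NP gives a correct answer to every instance of (TOL) if and only if continuous semidefinite feasibility is in NP.*

*Proof.* Parts 1 and 2 follow from Theorem 3 and Proposition 7. Here we use that an integer point satisfies a linear inequality with integer data as soon as it violates it by at most $\frac12$.

By Ramana [20], semidefinite feasibility is in NP if and only if it is in coNP. If it is in both, all oracle answers in the proof of Theorem 3 can be guessed together with certificates, and so can the final grid point. The converse follows from Proposition 7. □

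## 9. Conclusions

Up to an eigenvalue tolerance, the difficulties caused by unbounded variables and ill-posed relaxations in an MISDP can be dealt with before branching starts. Polynomially many exact continuous feasibility tests produce a bounded problem of no larger dimensions, all of whose node relaxations can be approximated in polynomial time. Feasibility up to the tolerance is therefore exactly as hard as continuous semidefinite feasibility and integer linear feasibility, taken separately. For the exact problem, the singly exponential bound on optimal solutions extends to the mixed-integer case.

The results have three limitations. First, the SDP-oracle is not known to run in polynomial time, and by Proposition 7 this open problem cannot be bypassed. Second, the algorithms do not output an $\varepsilon$-feasible point in the original variables, since Example 1 rules this out in polynomial time. Third, the exponent in Theorem 2 is larger than the one in [19] for continuous problems, and we do not know its correct order.

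We have not implemented the reformulation. It would be interesting to see whether inexact versions of Algorithm 1 and of the scaling in Section 5 are useful as presolving steps.
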